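# A BOREL–CANTELLI LEMMA FOR HAUSDORFF MEASURES AND THE EXCEPTIONAL SET OF WEIGHTED LINEAR REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression estimator can be completely consistent at each fixed point and still diverge, almost surely, on a random set of positive dimension. To measure such sets we prove a Borel–Cantelli lemma for Hausdorff measures. For arbitrary independent random open subsets of a Euclidean cube and an arbitrary gauge, it gives a necessary and sufficient condition for the limsup set to be null. We deduce an exact criterion for the divergence set of a weighted linear estimator to be null for all centered extended negatively dependent (END) errors with a given tail bound. Here the weights satisfy the usual consistency conditions and have polynomial decay and polynomial complexity, and the errors have a moment of order greater than one. For the $\lfloor n^{1/p}\rfloor$-nearest neighbor estimator with equispaced design on $[0,1]$, where $p>1$, and for $s$-dimensional Hausdorff measure, $0\le s\le1$, the criterion is $E|X|^{2p-(p-1)s}<\infty$. Its endpoints are the two known conditions $E|X|^{1+p}<\infty$ and $E|X|^{2p}<\infty$. For identically distributed errors with independent rows, negative dependence can lower the exponent to $(2-s)p$, and no further.

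*Mathematics subject classification (2020):* 62G20, 60F15, 60D05, 28A78.

*Keywords and phrases:* Nonparametric regression, complete consistency, END random variables, Hausdorff measure, random limsup set, nearest neighbor estimator.

## 1. Introduction

We work with the fixed design model

$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\ n\ge1, \tag{1.1}$$

where the points $x_{ni}$ lie in a compact set $A\subset\mathbb R^d$. The unknown function $g$ is estimated by

$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}. \tag{1.2}$$

This estimator goes back to Stone (1977) and, for fixed designs, to Georgiev (1985). Suppose that the weights are $O(n^{-1/p})$ and that the errors are END and stochastically dominated by $X$. Wang et al. (2015) proved complete consistency at a fixed point when $E|X|^{2p}<\infty$. Related results are due to Shen (2016) and Yang et al. (2018). Wang et al. (2021), our starting point, reduced the condition to $E|X|^{1+p}<\infty$.

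In these theorems the exceptional event depends on the point. We study instead the random set of all points at which the estimated curve fails to converge. Theorems on almost everywhere consistency, such as Devroye (1981), make this set null for the design measure. Theorems on uniform consistency, such as Devroye (1978), make it empty. We determine when it is null for any given Hausdorff measure. In particular, every moment between $1+p$ and $2p$ turns out to have an exact geometric meaning.

The divergence set is governed by a random limsup set, as are the exceptional times of Lévy processes in Jaffard (1999). Much is known about such sets under homogeneity assumptions. Durand (2010) treated uniformly placed arcs and general gauges. The mass transference principle of Beresnevich and Velani (2006) applies to balls whose enlargements cover almost every point. Khoshnevisan et al. (2000) related the hitting probabilities of limsup random fractals to packing dimension. Feng et al. (2018) found the dimension for general shapes placed according to a measure that is not purely singular. For balls whose centers have an arbitrary law, the dimension was studied by Ekström and Persson (2018) and by Järvenpää, Järvenpää, Myllyoja and Stenflo (2025). The closest work known to us is that of Järvenpää, Myllyoja and Seuret (2025), who also determined which analytic sets are hit by the limsup of such random open balls.

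General weights in (1.2) produce sets of no prescribed shape or location. We therefore prove a necessary and sufficient condition that places no restriction on the shapes, the distributions or the gauge (Theorem 3.1). We are not aware of an earlier criterion of this generality.

We use the following notions. The second is due to Liu (2009).

**DEFINITION 1.1.** The errors are *stochastically dominated* by $X$ if $P(|\varepsilon_{ni}|>u)\le CP(|X|>u)$ for all $n$, $i$ and $u\ge0$.

**DEFINITION 1.2.** Random variables $Z_1,\dots,Z_n$ are *END with constant $M$* if, for all real $z_1,\dots,z_n$,

$$P\Big(\bigcap_i\{Z_i>z_i\}\Big)\le M\prod_iP(Z_i>z_i),\qquad P\Big(\bigcap_i\{Z_i\le z_i\}\Big)\le M\prod_iP(Z_i\le z_i).$$

The errors belong to the class $\mathrm{END}(X)$ if they have mean zero, are stochastically dominated by $X$, and every row is END with the same constant. The dependence between rows is unrestricted.

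**DEFINITION 1.3.** A *gauge* is a continuous nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$. Fix a half-open cube $Q_0\supset A$. The dyadic cubes are $Q_0$ and the half-open cubes obtained from it by repeated bisection. Write $\varphi(Q)$ for the value of $\varphi$ at the side length of $Q$. The *content* of $B\subset Q_0$ is

$$\kappa(B)=\inf\Big\{\sum_j\varphi(Q_j):\ B\subset\bigcup_jQ_j,\ Q_j\text{ dyadic}\Big\},\qquad\kappa(\emptyset)=0 .$$

The content is a bounded outer measure with the same null sets as the Hausdorff measure $\mathcal H^\varphi$. We write $\mathcal H^s$ when $\varphi(u)=u^s$. The case $s=0$ is included, and then the only null set is the empty set.

Section 2 collects the lemmas, Section 3 states the results, and Section 4 proves them. Positive constants $c,C$ may change from line to line and do not depend on $n$. Probability spaces are complete. We write $c(g)$ for the set of continuity points of $g$, and $\dim_H$, $\dim_P$ for Hausdorff and packing dimension.

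## 2. Preliminaries

The first three lemmas are known. For the first, see Liu (2009).

**LEMMA 2.1.** *Let $Z_1,\dots,Z_n$ be END with constant $M$. If $f_1,\dots,f_n$ are nonnegative and all nondecreasing, or all nonincreasing, then $E\prod_i f_i(Z_i)\le M\prod_i Ef_i(Z_i)$.*

The second is Frostman's lemma; see Carleson (1967, Chapter II). It is trivial when $\varphi(0+)>0$.

**LEMMA 2.2.** *A Borel set $B\subset Q_0$ has $\mathcal H^\varphi(B)>0$ if and only if $\mu(B)>0$ for some Borel probability measure $\mu$ that gives every ball of radius $u>0$ mass at most $C\varphi(u)$.*

Consequently, for a jointly Borel random set on a Polish sample space, the event of having positive $\mathcal H^\varphi$-measure is the projection of a Borel set of pairs $(\omega,\mu)$. It is analytic, and hence measurable.

The third lemma is in Kechris (1995, Section 13.A).

**LEMMA 2.3.** *Let $T,B_1,B_2,\dots$ be Borel subsets of $\mathbb R^d$. Then $T$ has a separable, completely metrizable topology in which every $T\cap B_l$ is open.*

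For the last lemma fix $0<\theta<1$. A dyadic cube $Q$ is *heavy* for $F\subset Q_0$ if $\kappa(F\cap Q)>\theta\varphi(Q)$. Let $F^\theta$ be the union of the heavy cubes. This set increases with $F$.

Part (i) below is a weak type inequality for contents; compare Chen et al. (2024). Part (iii) is the classical increasing sets lemma; see Rogers (1970). We prove all three parts.

**LEMMA 2.4.** *For arbitrary subsets of $Q_0$, the following statements hold.*

*(i) The sum of $\varphi(Q)$ over the maximal heavy cubes for $F$ is at most $\kappa(F)/\theta$. In particular, $\kappa(F^\theta)\le\kappa(F)/\theta$.*

*(ii) $(1-\theta)\,\kappa(B\setminus F^\theta)\le\kappa(B\cup F)-\kappa(F)$.*

*(iii) If $F_l\uparrow F$, then $\kappa(F_l)\uparrow\kappa(F)$.*

*Proof.* (i) A dyadic cover of $F\cap Q$ either uses a cube containing $Q$ or splits among the children $Q'$ of $Q$. Hence

$$\kappa(F\cap Q)=\min\Big\{\varphi(Q),\ \sum_{Q'}\kappa(F\cap Q')\Big\}.$$

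If $Q$ is not heavy, the minimum is the second term. No strict ancestor of a maximal heavy cube is heavy. Descending from $Q_0$, we obtain $\sum\kappa(F\cap Q)\le\kappa(F)$ for every finite family of maximal heavy cubes. This gives (i).

(ii) Let $\{Q_j\}$ be a dyadic cover of $B\cup F$ of finite cost. Its non-heavy members cover $B\setminus F^\theta$. Therefore

$$\sum_j\varphi(Q_j)-\kappa(F)\ge\sum_j\big[\varphi(Q_j)-\kappa(F\cap Q_j)\big]\ge(1-\theta)\,\kappa(B\setminus F^\theta).$$

Take the infimum over covers.

(iii) Let $\mathcal Q$ consist of the maximal cubes among those that are heavy for some $F_l$. Any finitely many of them are maximal heavy cubes for a single $F_l$. Thus (i) gives $\sum_{Q\in\mathcal Q}\varphi(Q)\le\theta^{-1}\lim_l\kappa(F_l)$. Applying (ii) with both sets equal to $F_l$ shows that the part of $F_l$ not covered by $\mathcal Q$ is null. Hence $\kappa(F)\le\theta^{-1}\lim_l\kappa(F_l)$. Let $\theta\uparrow1$. □

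## 3. Main results

### 3.1. A Borel–Cantelli lemma

Call a random set *admissible* if it has the form $\bigcup\{B_l:\xi_l=1\}$, where $B_1,B_2,\dots$ are deterministic Borel sets and the $\xi_l$ are $\{0,1\}$-valued random variables. Random open sets are admissible, with rational balls as the $B_l$. Independence of admissible sets means independence of the defining sequences $(\xi_l)$. By Lemma 2.4(iii), $\kappa(N\cap U)$ is a random variable whenever $U$ is admissible and $N\subset Q_0$ is deterministic.

Given admissible sets $U_1,U_2,\dots$, call a deterministic set $N\subset Q_0$ *summable* if

$$\sum_{n=1}^\infty E\kappa(N\cap U_n)<\infty .$$

Let $\mathcal I$ be the class of countable unions of summable sets.

**THEOREM 3.1.** *Let $U_1,U_2,\dots$ be independent admissible sets, let $\varphi$ be a gauge, and let $T\subset Q_0$ be a Borel set. Then*

$$\kappa\big(T\cap\limsup_nU_n\big)=\min_{N\in\mathcal I}\kappa(T\setminus N)\quad a.s. \tag{3.1}$$

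*In particular, $\mathcal H^\varphi(T\cap\limsup_n U_n)$ is almost surely zero if $T\in\mathcal I$, and almost surely positive otherwise. The first of these two conclusions does not require independence.*

For a one-point set $T$ and $\varphi\equiv1$, this is the classical pair of Borel–Cantelli lemmas. The countable decomposition cannot be omitted, as the disjoint intervals $U_n=(1/(n+1),1/n)$ with $\varphi\equiv1$ show. The theorem applies in particular to random covering sets generated by independent translates of arbitrary open sets, whatever the laws of the translations.

### 3.2. The weighted linear estimator

Fix a nonempty Borel set $T\subset c(g)$. The *exceptional set* is

$$D=\{x\in T:\ g_n(x)\not\to g(x)\}.$$

We assume that the weights are Borel functions and that the following conditions hold for some $p\ge1$ and all $x\in T$, with $C$ independent of $x$.

$(A_1)$ $\sum_iW_{ni}(x)\to1$.

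$(A_2)$ $\sum_i|W_{ni}(x)|\le C$.

$(A_3)$ $\sum_i|W_{ni}(x)|\,|g(x_{ni})-g(x)|\,I(\|x_{ni}-x\|>a)\to0$ for every $a>0$.

$(A_4)$ $\max_i|W_{ni}(x)|\le Cn^{-1/p}$.

$(A_5)$ There are sets $G_n\subset T$ with at most $Cn^C$ points such that $\min_{z\in G_n}\max_i|W_{ni}(x)-W_{ni}(z)|\le n^{-4}$.

For a single point, these are the conditions of Wang et al. (2021), since $(A_5)$ is then automatic. Condition $(A_5)$ also holds for Lipschitz weights whose Lipschitz constants grow polynomially. It holds for nearest neighbor weights as well; see Section 3.3.

We treat two sampling schemes together. In each, the distinct errors are written $\varepsilon_\lambda$, and $w_\lambda(x)$ is the largest absolute weight that $\varepsilon_\lambda$ receives at $x$.

* **Scheme I (a triangular array).** Here $\lambda=(n,i)$ and $w_\lambda=|W_{ni}|$.
* **Scheme II (one growing sample).** Here $\varepsilon_{ni}=\varepsilon_i$, $\lambda=i$, and $w_\lambda=\sup_{n\ge i}|W_{ni}|$.

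**THEOREM 3.2.** *Assume $(A_1)$–$(A_5)$, let $\varphi$ be a gauge, and let $EX=0$. In either scheme, consider the following condition.*

*(C) For every $\delta>0$, the set $T$ is a countable union of sets $N$ satisfying*

$$\sum_\lambda E\,\kappa\{x\in N:\ w_\lambda(x)|X|>\delta\}<\infty. \tag{3.2}$$

*(i) If (C) holds and $E|X|^r<\infty$ for some $r>1$, then $\mathcal H^\varphi(D)=0$ a.s. for all errors in $\mathrm{END}(X)$.*

*(ii) If (C) fails and the $\varepsilon_\lambda$ are independent copies of $X$, then $\mathcal H^\varphi(D)>0$ a.s.*

For local weights, (C) becomes a moment condition. Let $p>1$, and put

$$k_n=\lfloor n^{1/p}\rfloor,\qquad h_n=n^{-(p-1)/(pd)}.$$

$(A_6)$ For $x\in T$, we have $W_{ni}(x)=0$ whenever $\|x-x_{ni}\|>Ch_n$. Every ball of radius $h_n$ contains at most $Ck_n$ design points of row $n$. In Scheme II, the design points $x_{ni}=x_i$ do not depend on $n$.

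A compact set $T$ is *$t$-regular* if it carries a probability measure $\nu$ giving mass between $cu^t$ and $Cu^t$ to each ball of radius $u\le1$ centered in $T$. Points, segments, cubes and the Cantor set are examples.

**THEOREM 3.3.** *Assume $(A_1)$–$(A_6)$ with $p>1$. Let $T$ be $t$-regular and let $EX=0$. Let $0\le s\le t$, with $s<t$ in Scheme II, and put*

$$q=1+\frac{(p-1)(t-s)}d,\qquad m=\begin{cases}p+q&\text{in Scheme I},\\ q&\text{in Scheme II}.\end{cases}$$

*(i) If $E|X|^m<\infty$, then $\mathcal H^s(D)=0$ a.s. for all errors in $\mathrm{END}(X)$.*

*(ii) If $E|X|^m=\infty$ and the $\varepsilon_\lambda$ are independent copies of $X$, then $\mathcal H^s(D)>0$ a.s.*

*(iii) For $0<\beta<1/(2p)$, both statements remain true when $m$ is replaced by $m/(1-p\beta)$ and $D$ by $\{x\in T:n^\beta(g_n(x)-Eg_n(x))\not\to0\}$.*

For a general set $T$, convergence at all of its points is governed by packing dimension.

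**COROLLARY 3.4.** *Assume $(A_1)$–$(A_6)$ with $p>1$. Let $EX=0$ and $cu^{-\alpha}\le P(|X|>u)\le Cu^{-\alpha}$ for $u\ge1$, where $\alpha>1$. Put $t_0=d(\alpha-1-p)/(p-1)$ in Scheme I and $t_0=d(\alpha-1)/(p-1)$ in Scheme II.*

*If $\dim_PT<t_0$, then $D=\emptyset$ a.s. for all errors in $\mathrm{END}(X)$. If $\dim_PT>t_0$ and the $\varepsilon_\lambda$ are independent copies of $X$, then $D\ne\emptyset$ a.s.*

### 3.3. The nearest neighbor estimator

Let $T=A=[0,1]^d$, let $g$ be continuous, and let $p>1$. Give weight $1/k_n$ to each of the $k_n$ design points nearest to $x$, breaking ties by index. The weight vector is determined by the signs of $\binom n2$ affine functions of $x$. It therefore takes $O(n^{2d})$ values, and $(A_5)$ holds.

Conditions $(A_1)$, $(A_2)$ and $(A_4)$ are immediate, and $(A_6)$ implies $(A_3)$. Condition $(A_6)$ holds in Scheme I for $d=1$ and $x_{ni}=i/n$. In both schemes it also holds for almost every i.i.d. design sequence with a density bounded away from zero and infinity on $A$. This follows from the binomial Chernoff bound on a grid of mesh comparable to $h_n$.

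Theorem 3.3 with $t=d$ now gives the following result.

**COROLLARY 3.5.** *Consider the nearest neighbor estimator with a design satisfying $(A_6)$. Let the $\varepsilon_\lambda$ be independent copies of a centered variable $X$, and put $\alpha=\sup\{a:E|X|^a<\infty\}$.*

*(i) In Scheme I, for $0\le s\le d$,*

$$\mathcal H^s(D)=0\ \ a.s.\iff E|X|^{2p-(p-1)s/d}<\infty .$$

*If $1+p\le\alpha<2p$, then $\dim_HD=d(2p-\alpha)/(p-1)$ a.s.*

*(ii) In Scheme II, for $0\le s<d$,*

$$\mathcal H^s(D)=0\ \ a.s.\iff E|X|^{p-(p-1)s/d}<\infty .$$

*If $1\le\alpha<p$, then $\dim_HD=d(p-\alpha)/(p-1)$ a.s.*

Thus independent errors are least favorable in $\mathrm{END}(X)$. The last theorem describes the most favorable case.

**THEOREM 3.6.** *Consider the nearest neighbor estimator in Scheme I with $d=1$ and $x_{ni}=i/n$. Let $0\le s\le1$ and $EX=0$.*

*(i) Suppose that $E|X|^{(2-s)p}=\infty$. Then $\mathcal H^s(D)>0$ a.s. for every array in $\mathrm{END}(X)$ whose rows are independent and whose entries are distributed as $X$.*

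*(ii) If $X$ is symmetric and $E|X|^{(2-s)p}<\infty$, then there is such an array, with $M=1$, for which $\mathcal H^s(D)=0$ a.s.*

**REMARK 3.7.** At $s=0$ the two extreme cases agree. For every array of the kind considered in Theorem 3.6, the condition $E|X|^{2p}<\infty$ of Wang et al. (2015) is necessary and sufficient for almost sure convergence at all points simultaneously.

For an example, take $k_n=\lfloor n^{0.48}\rfloor$, as in the simulation of Wang et al. (2021), and an array of independent Student errors with four degrees of freedom. The estimator is completely consistent at every fixed point. Yet it diverges, almost surely, on a set of dimension $2/13$.

## 4. Proofs of main results

*Proof of Theorem 3.1.* Put

$$O_j=\bigcup_{n\ge j}U_n,\qquad L=T\cap\bigcap_jO_j,\qquad \bar\kappa(B)=\inf_{N\in\mathcal I}\kappa(B\setminus N).$$

The infimum is attained, because $\mathcal I$ is closed under countable unions. Null sets are summable, so $\bar\kappa(T)=0$ if and only if $T\in\mathcal I$. It remains to prove (3.1).

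If $N$ is summable, then $E\kappa(N\cap O_j)\le\sum_{n\ge j}E\kappa(N\cap U_n)\to0$. Hence $\kappa(N\cap L)=0$ a.s. The same follows for every $N\in\mathcal I$, and so $\kappa(L)\le\bar\kappa(T)$ a.s. Independence has not been used so far.

We prove the reverse inequality in three steps. The comparison of increments in Step 2 is modeled on arguments for submodular functions; see Calinescu et al. (2007). Step 3 follows the pattern of Choquet's capacitability theorem and of Falconer (1994).

*Step 1: a topology.* By Lemma 2.3, give $T$ a complete separable metric in which the traces of all dyadic cubes, and of all Borel sets defining the $U_n$, are open. Topological terms below refer to this metric. Call a ball *basic* if it is open, has rational radius, and is centered in a fixed countable dense set. Let $\mathcal V$ be the countable family consisting of $T$ and all finite unions of basic balls.

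Choose one set $N_0\in\mathcal I$ such that $\bar\kappa(V)=\kappa(V\setminus N_0)$ for every $V\in\mathcal V$. Every open set $O$ is an increasing union of sets $V_l\in\mathcal V$. For any such representation, Lemma 2.4(iii) gives

$$\bar\kappa(O)\le\kappa(O\setminus N_0)=\lim_l\bar\kappa(V_l)\le\bar\kappa(O). \tag{4.1}$$

Thus equality holds throughout.

*Step 2: comparison with an independent copy.* We claim that, for each $V\in\mathcal V$ and $j\ge1$,

$$\bar\kappa(V\cap O_j)=\bar\kappa(V)\quad a.s. \tag{4.2}$$

Fix $\theta\in(0,1)$ and put $G=V\setminus N_0$. Let $F_{j-1}=\emptyset$, and define

$$F_n=G\cap(U_j\cup\dots\cup U_n),\qquad F=G\cap O_j,\qquad N=G\setminus F^\theta .$$

Let $(U_n')$ be an independent copy of $(U_n)$. Since $F_{n-1}^\theta\subset F^\theta$, Lemma 2.4(ii) yields, for $n\ge j$,

$$(1-\theta)\,\kappa(N\cap U_n')\le\kappa\big(F_{n-1}\cup(G\cap U_n')\big)-\kappa(F_{n-1})=:\Delta_n. \tag{4.3}$$

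The variables $\Delta_n$ are nonnegative, and they are jointly measurable by Lemma 2.4(iii). By independence,

$$E\Delta_n=E\kappa(F_n)-E\kappa(F_{n-1}).$$

The sum telescopes, so $\sum_{n\ge j}E\Delta_n\le\varphi(Q_0)$.

By Fubini's theorem, for almost every realization of $(U_n)$, the sum $\sum_n\Delta_n$ has finite expectation with respect to $(U_n')$. For such a realization $N$ is a fixed set, and (4.3) says that it is summable. Since $V\setminus(N_0\cup N)\subset F^\theta$, Lemma 2.4(i) and (4.1) give

$$\bar\kappa(V)\le\kappa(F^\theta)\le\theta^{-1}\kappa(F)=\theta^{-1}\bar\kappa(V\cap O_j).$$

Letting $\theta\uparrow1$ along a sequence proves (4.2).

*Step 3: passage to the intersection.* We may assume that $\bar\kappa(T)>0$. Fix a realization for which (4.2) holds for all $V$ and $j$. Let $0<a<\bar\kappa(T)$ and $V_0=T$.

Suppose that $V_{j-1}\in\mathcal V$ and $\bar\kappa(V_{j-1})>a$. By (4.2) and (4.1), there is a finite union $V_j$ of basic balls of radius less than $1/j$ such that

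$$\overline{V_j}\subset V_{j-1}\cap O_j,\qquad\bar\kappa(V_j)>a .$$

The set $K=\bigcap_j\overline{V_j}$ is contained in $L$.

Every open set $O\supset K$ contains some $V_j$. Otherwise, choose $y_j\in V_j\setminus O$ for each $j$. This sequence is totally bounded, so a subsequence converges. Its limit belongs to $K\setminus O$, which is impossible.

A union of dyadic cubes has an open trace on $T$. Hence every dyadic cover of $K$ covers some $V_j$, and its cost exceeds $a$. Thus $\kappa(L)\ge\kappa(K)\ge a$. Let $a\uparrow\bar\kappa(T)$. □

*Proof of Theorem 3.2.* Fix $x\in T$ and split $\sum_iW_{ni}(x)(g(x_{ni})-g(x))$ according to whether $\|x_{ni}-x\|\le a$. Continuity at $x$ and $(A_1)$–$(A_3)$ give $Eg_n(x)\to g(x)$. Therefore

$$D=\{x\in T:S_n(x)\not\to0\},\qquad S_n(x)=\sum_iW_{ni}(x)\varepsilon_{ni}.$$

For any random variable $Z$, the set $\{x\in T:w_\lambda(x)|Z|>\delta\}$ is admissible. Indeed, it is the union of the sets $\{w_\lambda>\delta/u\}$ over rational $u\in(0,|Z|)$.

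(i) We first show that divergence requires a large single term, simultaneously for all $x$. At a fixed point, this is the principle behind Erdős (1949) and Fuk and Nagaev (1971).

We may take $r\le2$. By $(A_2)$ and $(A_4)$,

$$\sup_{x\in T}\sum_i|W_{ni}(x)|^r\le Cn^{-\gamma}\quad\text{for some }\gamma>0. \tag{4.4}$$

Fix $y>0$ and $z\in G_n$, and put $Z_i=\min\{W_{ni}^+(z)\varepsilon_{ni},y\}$. Then $EZ_i\le0$ and $\sum_iE|Z_i|^r\le Cn^{-\gamma}$. For all real $v$ we have $e^v\le1+v+|v|^re^{v^+}$. Lemma 2.1 therefore gives, for $\tau,H>0$,

$$P\Big(\sum_iZ_i>Hy\Big)\le M\exp\big(-\tau Hy+C\tau^re^{\tau y}n^{-\gamma}\big).$$

With $\tau=\gamma\log n/(2y)$, the right side is $O(n^{-\gamma H/2})$. The same bound holds with $W_{ni}^-$ in place of $W_{ni}^+$, and with $-\varepsilon_{ni}$ in place of $\varepsilon_{ni}$.

Choose $H$, independently of $y$, so that $\sum_n|G_n|n^{-\gamma H/2}<\infty$. Almost surely, for each rational $y>0$, all large $n$ and all $z\in G_n$,

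$$\max_i|W_{ni}(z)\varepsilon_{ni}|\le y\quad\Longrightarrow\quad|S_n(z)|\le4Hy. \tag{4.5}$$

Markov's inequality also shows that $\sum_i|\varepsilon_{ni}|\le n^3$ for all large $n$, almost surely. By $(A_5)$, replacing $x\in T$ by a suitable $z\in G_n$ then changes both quantities in (4.5) by at most $1/n$. Hence, almost surely,

$$D\subset\Big\{x\in T:\max_i|W_{ni}(x)\varepsilon_{ni}|\not\to0\Big\}\subset\bigcup_{l\ge1}\limsup_\lambda\{x\in T:w_\lambda(x)|\varepsilon_\lambda|>1/l\}. \tag{4.6}$$

The second inclusion holds because the weight of any one fixed error tends to zero.

The function $u\mapsto\kappa\{x\in N:w_\lambda(x)u>\delta\}$ is nonnegative and nondecreasing. By stochastic domination, (3.2) therefore remains true with $\varepsilon_\lambda$ in place of $X$. The convergence half of Theorem 3.1 shows that each limsup set in (4.6) is null. This proves (i).

(ii) Let (C) fail for a given $\delta$. Take an independent copy $(\varepsilon_\lambda')$ of the errors, with exceptional set $D'$, and put $\eta_\lambda=\varepsilon_\lambda-\varepsilon_\lambda'$. Choose $u_0>0$ with $P(|X|\le u_0/2)\ge1/2$. Then

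$$P(2|\eta_\lambda|>u)\ge\tfrac12P(|X|>u),\qquad u\ge u_0 .$$

Put $U_\lambda=\{x\in T:w_\lambda(x)|\eta_\lambda|>\delta/2\}$. For all but finitely many $\lambda$, we have $u_0\sup_Tw_\lambda\le\delta$. For these $\lambda$ and every $N\subset T$, the tail inequality implies

$$E\kappa(N\cap U_\lambda)\ge\tfrac12E\kappa\{x\in N:w_\lambda(x)|X|>\delta\}.$$

Thus $T$ is not a countable union of sets summable for $(U_\lambda)$. By Theorem 3.1, $L=\limsup_\lambda U_\lambda$ has positive $\mathcal H^\varphi$-measure a.s.

Condition on all the magnitudes $|\eta_\lambda|$. This fixes $L$ and leaves independent symmetric signs. Take a measure $\mu$ for $L$ from Lemma 2.2, and put

$$D^*=\Big\{x\in T:\sum_iW_{ni}(x)\eta_{ni}\not\to0\Big\}.$$

For $x\in L$, infinitely many of these sums contain a term of modulus greater than $\delta/2$. Reversing the sign of that term shows that the sum exceeds $\delta/2$ in modulus with conditional probability at least $1/2$. Hence $x\in D^*$ with conditional probability at least $1/2$. By Fubini's theorem, $\mu(D^*)>0$ with positive conditional probability.

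Since $D^*\subset D\cup D'$, we conclude that $P(\mathcal H^\varphi(D)>0)>0$. Changing finitely many errors does not change $D$. Kolmogorov's zero–one law completes the proof. □

*Proof of Theorem 3.3.* Group the indices $\lambda$ into *stages*. In Scheme I, stage $n$ is row $n$. In Scheme II, $n$ runs through the powers of a large integer $b$, and stage $n$ consists of the indices $n/b<i\le n$.

By $(A_4)$ and $(A_6)$, for $\lambda$ in stage $n$, the function $w_\lambda$ is at most $C/k_n$. It vanishes outside the ball of radius $Ch_n$ around the corresponding design point.

By $(A_1)$, $T$ is the union of the sets

$$T_l=\Big\{x\in T:\sum_i|W_{ni}(x)|\ge\tfrac12\text{ for all }n\ge l\Big\}.$$

For $x\in T_l$ and $n\ge l$,

$$\#\{\lambda\text{ in stage }n:\ w_\lambda(x)>c/k_n\}\ge ck_n. \tag{4.7}$$

Indeed, row $n$ has at most $Ck_n$ nonzero weights at $x$, each of modulus at most $C/k_n$, and their moduli sum to at least $1/2$. This proves (4.7) in Scheme I. In Scheme II we have $h_n\le h_{n/b}$, so at most $Ck_{n/b}\le Cb^{-1/p}k_n$ of these weights have $i\le n/b$. Thus (4.7) holds once $b$ is large enough.

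We also record that $k_nh_n^{s-t}$ is comparable to $n^{q/p}$. Hence, for any $a>0$,

$$\sum_{\text{stages }n}k_nh_n^{s-t}P(|X|>ak_n)<\infty\iff E|X|^m<\infty. \tag{4.8}$$

(i) The set $T$ is covered by $Ch_n^{-t}$ balls of radius $h_n$. Thus at most $Ck_nh_n^{-t}$ of the functions $w_\lambda$ in stage $n$ are nonzero somewhere on $T$. Each is supported on a set of content at most $Ch_n^s$. With $N=T$, stage $n$ contributes at most

$$Ck_nh_n^{s-t}P(|X|>c\delta k_n)$$

to (3.2). Since $m>1$, the assertion follows from (4.8) and Theorem 3.2(i).

(ii) In any countable cover of $T$, some member contains a set $N\subset T_l$, for some $l$, with outer measure $\nu^*(N)>0$. For $\lambda$ in stage $n$, put $B_\lambda=\{x\in T:w_\lambda(x)>c/k_n\}$. The set function $B\mapsto\nu^*(N\cap B)$ is a measure on the Borel sets. Therefore (4.7) gives

$$\sum_{\lambda\text{ in stage }n}\nu^*(N\cap B_\lambda)\ge ck_n\nu^*(N),\qquad n\ge l.$$

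A cube of side $u$ meets $B_\lambda$ in a set of $\nu$-measure at most $C\min(u,h_n)^t\le Cu^sh_n^{t-s}$. Summing over a cover, we obtain

$$\kappa(N\cap B_\lambda)\ge ch_n^{s-t}\nu^*(N\cap B_\lambda).$$

With $\delta=1$, stage $n$ thus contributes at least $c\,\nu^*(N)k_nh_n^{s-t}P(|X|>Ck_n)$ to (3.2). By (4.8), condition (C) fails. Apply Theorem 3.2(ii).

(iii) Replace $W_{ni}$ by $n^\beta W_{ni}$ in $S_n$ and in $w_\lambda$. After the removal of the bias, the proof of Theorem 3.2 uses only three properties of the weights. They tend to zero uniformly, they satisfy (4.4), and the error of approximation by $G_n$ tends to zero.

The first property still holds, and the approximation error is now $n^{\beta-1}$. For $r=\min\{2,m/(1-p\beta)\}$ we have $r(1-p\beta)>1$. Hence (4.4) holds with $\gamma=(r-1)/p-r\beta>0$.

In the two estimates above, the threshold $k_n$ inside the probabilities becomes $n^{-\beta}k_n$. The moment in (4.8) accordingly becomes $m/(1-p\beta)$. □

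*Proof of Corollary 3.4.* Take $\varphi\equiv1$. Let $J(N,h)$ be the least number of balls of radius $h$ that cover $N$. As in the preceding proof, stage $n$ contributes at most $CJ(N,h_n)k_n^{1-\alpha}$ to (3.2).

If $N\subset T_l$ and $n\ge l$, it contributes at least $cJ(N,h_n)k_n^{1-\alpha}$. To see this, choose at least $cJ(N,h_n)$ points of $N$ separated by a large multiple of $h_n$. The sets of indices supplied by (4.7) for these points are disjoint.

The quantity $h_n^{-t_0}k_n^{1-\alpha}$ is comparable to $1/n$ in Scheme I and to $1$ in Scheme II. Also, $J(N,h)$ changes by a bounded factor when $h$ does. Consequently, (3.2) holds if $N$ has upper box dimension less than $t_0$. It fails if $N$ is a nonempty subset of some $T_l$ with upper box dimension greater than $t_0$.

Finally, $\dim_PT$ is the infimum, over countable covers of $T$, of the supremum of the upper box dimensions of the members (Falconer, 2003, Chapter 3). Every cover can be refined by the sets $T_l$. Both assertions now follow from Theorem 3.2. □

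*Proof of Theorem 3.6.* Write $k=k_n$. For $1\le a\le n-k-1$,

$$S_n(x)=\frac1k\sum_{i=a+1}^{a+k}\varepsilon_{ni}\qquad\text{for }x\in I_a=\Big(\frac{2a+k}{2n},\frac{2a+k+2}{2n}\Big]. \tag{4.9}$$

The function $S_n$ is also constant on each of the two remaining end intervals, whose lengths tend to zero.

(i) The sets $U_n=\{x:|S_n(x)|>1/2\}$ are admissible and independent, and their limsup lies in $D$. By Theorem 3.1, it is enough to show that no set $N\subset[0,1]$ of positive outer Lebesgue measure is summable.

Let $\nu$ be Lebesgue measure restricted to a measurable hull of $N$. Call an index $a\le n-k-2$ *usable* if both $I_a$ and $I_{a+1}$ have $\nu$-measure at least $1/(2n)$. Approximating the hull in measure by a finite union of intervals shows that there are at least $cn$ usable indices for large $n$.

Put $\pi_n=\max\{P(X>2k),P(X<-2k)\}$. Changing the sign of the row if necessary, assume that the first probability is the larger. We may also assume that $\pi_n>0$. Define

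$$\Gamma_a=\{\varepsilon_{n,a+k+1}>2k,\ \varepsilon_{n,a+1}\le k\}.$$

For large $n$ and $a\ne a'$, the END property gives

$$\pi_n\ge P(\Gamma_a)\ge\pi_n\big(1-MP(X>k)\big)\ge\pi_n/2,\qquad P(\Gamma_a\cap\Gamma_{a'})\le M\pi_n^2 .$$

On $\Gamma_a$, the values of $S_n$ on $I_a$ and $I_{a+1}$ differ by more than one. One of these intervals therefore lies in $U_n$.

Divide the indices into consecutive blocks of length $\lceil n^{1-s}\rceil$, the last possibly shorter. Call a block *successful* if $\Gamma_a$ occurs for a usable index $a$ in it. By the second moment inequality, a block with $v\ge1$ usable indices is successful with probability at least

$$\frac{(v\pi_n/2)^2}{v\pi_n+Mv^2\pi_n^2}\ge cv\min\{n^{s-1},\pi_n\}.$$

The number $R$ of successful blocks thus satisfies $ER\ge c\min\{n^s,n\pi_n\}$.

From each successful block choose one of the resulting intervals $I\subset U_n$. Let $\mu$ be the sum of the measures $n^{1-s}\nu|_I$. Its total mass is at least $Rn^{-s}/2$.

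An interval of length $u\le1/n$ has $\mu$-mass at most $Cn^{1-s}u\le Cu^s$. A dyadic interval of length $u>1/n$ meets at most $C(1+un^s)$ chosen intervals. Its mass is therefore at most $C(n^{-s}+u)\le Cu^s$.

Every dyadic cover of $N\cap U_n$ carries all of $\mu$. Hence $\kappa(N\cap U_n)\ge cRn^{-s}$, and

$$E\kappa(N\cap U_n)\ge c\min\{1,\ n^{1-s}P(|X|>2k_n)\}.$$

These terms have a divergent sum when $E|X|^{(2-s)p}=\infty$. This proves (i).

(ii) Let the $\xi_{nj}$ be independent copies of $X$. Put $\varepsilon_{n,2j-1}=\xi_{nj}$ and $\varepsilon_{n,2j}=-\xi_{nj}$, keeping the indices up to $n$. Each pair satisfies Definition 1.2 with $M=1$. The pairs are independent, so each row does too.

In a sum of consecutive errors, all terms cancel except possibly the first and the last. Hence, for every $x$,

$$P(|S_n(x)|>\delta)\le2P(|X|>\delta k_n/2).$$

Since $E|X|^p<\infty$, the points $0$ and $1$ are almost surely outside $D$.

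Every other point lies in one of the intervals (4.9) for all large $n$. The union of those intervals on which $|S_n|>\delta$ has expected content at most $Cn^{1-s}P(|X|>\delta k_n/2)$. This is summable for every $\delta>0$, because $E|X|^{(2-s)p}<\infty$. The convergence half of Theorem 3.1 gives $\mathcal H^s(D)=0$ a.s. □
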